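# Analyses of the Boundaries Drawn by Instance-Based Learning Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

The PAC-learning analysis of the nearest neighbor algorithm IB1 measures the difficulty of a concept by the size $L$ of its boundary. This paper asks how large the boundary of IB1's own output is, given $N$ noise-free instances of a smooth concept. In the plane, its expected length tends to $4L/\pi$ for every number of neighbors $k=o(N)$, and for every monotone way of combining their labels by rank. In dimension $d\ge3$, the corresponding factor for the majority vote *strictly increases* with $k$. Weighting by similarity can remove the excess, but only at one exponent. If votes are weighted by distance to the power $-p$, then the limiting factor tends to 1 as $k$ grows if and only if $p=d-1$.

## 1 Introduction and Style of Analysis

Albert and Aha (1991) analyzed IB1, a $k$-nearest neighbor learner that uses either a majority vote or a vote weighted by inverse distance. Their targets are the concepts whose boundary is smaller than a given bound. Their definition of learnability also requires the output to belong to this class, but they examine only its error. One might expect the requirement to be nearly met for large $k$, since consulting more neighbors is commonly said to smooth the decision boundary. We show that, without noise, this expectation is wrong for the majority vote, and we determine which power weights make it right.

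The closest earlier work concerns $k=1$, where the output is called the Voronoi approximation of the target. Heveling and Reitzner (2009) and Reitzner, Spodarev, and Zaporozhets (2012) computed its expected error. Yukich (2015) and Thäle and Yukich (2016) showed that its surface area converges to a universal multiple of the target's. Hu, Green, and Tibshirani (2022) obtained a related limit for total variation. Our constant for $k=1$ is not new. It occurs for Voronoi paths and their generalizations (Baccelli, Tchoumatchenko, & Zuyev, 2000; Edelsbrunner & Nikitenko, 2020) and for excursion sets observed on a tessellation (Cotsakis, Di Bernardino, & Duval, 2024).

For $k>1$, Edelsbrunner and Nikitenko (2019) computed the expected area of all faces of the order-$k$ Voronoi diagram, without labels. Analyses of voting rules have concentrated on their risk (Samworth, 2012; Chaudhuri & Dasgupta, 2014; Belkin, Hsu, & Mitra, 2018). To our knowledge, the size of their boundaries has not been determined.

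Throughout, $d\ge2$ and $\Omega=(0,1)^d$. The $N$ training instances are drawn independently from a distribution $\mu$ whose density $f$ is continuous and positive on $[0,1]^d$ and zero elsewhere. The target $C\subset\Omega$ is a compact region, not necessarily connected, whose boundary is twice continuously differentiable and has $(d-1)$-dimensional area $L>0$. Instances are labeled $+1$ in $C$ and $-1$ outside it. The learner predicts $+1$ on a set $C'\subseteq\Omega$. We write $L'$ for the perimeter of $C'$ in $\Omega$, that is, the area of the interface between $C'$ and $\Omega\setminus C'$.

**Definition 1.1** *A* rank rule *of order $k$ predicts by applying a function $h:\{\pm1\}^k\to\{\pm1\}$ to the labels of the $k$ nearest instances, listed by distance, where $h$ returns the common label when all $k$ agree. The rule is* monotone *if its prediction never changes from $+1$ to $-1$ when a positive instance overtakes the negative instance just ahead of it.*

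The majority vote is monotone, as is every vote with nonnegative weights that decrease with rank.

**Definition 1.2** *For $p\ge0$, the* $p$-vote *predicts $+1$ when $\sum_{i\le k}\varepsilon_i r_i^{-p}>0$, where $\varepsilon_i$ and $r_i$ are the label and distance of the $i$th nearest instance. When $p=0$, we require $k$ to be odd.*

IB1's majority and inverse-distance votes are the cases $p=0$ and $p=1$.

Our method compares the area of the learned boundary with the flux of a fixed vector field through it. The divergence theorem determines the flux, so only a local ratio of area to flux has to be computed. This is the calibration idea from minimal surface theory. Edelsbrunner and Nikitenko (2020) use a related comparison of area with projected area.

## 2 Boundary Lemmas

This section presents four lemmas. The first three identify the local ratio for rank rules, and the fourth treats $p$-votes. The letter $c$ denotes positive constants that may change from line to line. These and the constants in $O(\cdot)$ depend only on quantities held fixed.

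Let $\omega_d$ be the volume of the unit ball, let $e$ be the last coordinate vector, and call $y\cdot e$ the *height* of $y$. The height of a uniform point in the unit ball has density
$$q(t)=\frac{\omega_{d-1}}{\omega_d}(1-t^2)_+^{(d-1)/2}.$$
The symbols $du$ and $dv$ denote surface measure on the unit sphere.

**Definition 2.1** *For $|t|<1$, let $U$ and $V$ be independent and uniform on the parts of the unit sphere above and below height $t$, respectively. For $t=\pm1$, replace the empty part by its pole. Set*
$$\varphi(t)=\frac{E|U-V|}{E[(U-V)\cdot e]}.$$

The function $\varphi$ is even and continuous on $[-1,1]$. The integrals of $u\cdot e$ over the two parts are $\pm\omega_dq(t)$, so
$$A_0(t):=\iint_{u\cdot e>t>v\cdot e}|u-v|\,du\,dv=d\omega_d^2\,q(t)\varphi(t).\tag{1}$$

**Lemma 2.1** *If $d=2$, then $\varphi\equiv4/\pi$. If $d\ge3$, then $\varphi$ is strictly decreasing in $|t|$. In all dimensions, $1<\varphi(1)<\sqrt2$ and $\int\varphi q=2\omega_{d-1}/\omega_d$. If $d=3$, then $\varphi(0)=\frac83-\frac{32}{9\pi}$.*

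**Proof 2.1** Let $U,V,\nu$ now be independent and uniform on the whole sphere. Put $n=(d-2)/2$ and fix $0<t<1$. By rotation invariance, $A_0(t)$ is a constant times the expectation of $|U-V|$ on the event that the hyperplane $y\cdot\nu=t$ separates $U$ from $V$.

Half the angle between $U$ and $V$, denoted $\beta$, has density proportional to $(\sin\beta\cos\beta)^{d-2}$ on $(0,\pi/2)$, and $|U-V|=2\sin\beta$. The projection of $\nu$ on their span has uniform direction and an independent length $R$, with $P(R>s)=(1-s^2)^n$ for $0\le s<1$.

Hence the half-space $y\cdot\nu>t$ cuts the great circle through $U$ and $V$ in a uniformly placed arc. Its half-angle $\Psi$ satisfies $P(\Psi>\psi)=(1-t^2/\cos^2\psi)^n$ when $\cos\psi>t$, and $P(\Psi>\psi)=0$ otherwise. Given $\Psi$ and $\beta$, the arc contains exactly one of the two points with probability $\frac2\pi\min(\Psi,\beta)$. Therefore
$$A_0(t)=c\int_0^{\arccos t}\Big(1-\frac{t^2}{\cos^2\psi}\Big)^n\int_\psi^{\pi/2}\sin^{d-1}\!\beta\,\cos^{d-2}\!\beta\,d\beta\,d\psi .$$
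Substitute $\cos\beta=y\cos\psi$ and then $\sin\psi=s\sqrt{1-t^2}$. By (1),
$$\varphi(t)=c\int_0^1\!\!\int_0^1y^{d-2}(1-s^2)^n\big(1-y^2+y^2s^2(1-t^2)\big)^n\,dy\,ds.$$
This is constant if $n=0$ and strictly decreasing in $t$ if $n>0$.

Next, $\varphi(1)=E|e-V|$ lies strictly between $E[(e-V)\cdot e]=1$ and $(E|e-V|^2)^{1/2}=\sqrt2$. It equals $4/\pi$ for $d=2$ and $4/3$ for $d=3$. For $d=3$ the double integral is $\pi/12$ at $t=1$ and $\frac13(\frac\pi2-\frac23)$ at $t=0$, which gives $\varphi(0)$.

Finally, $\int A_0=\frac12(d\omega_d)^2E[\,|U-V|\,|(U-V)\cdot e|\,]$. The vector $U-V$ has mean squared length 2 and an independent uniform direction, whose mean absolute height is $2\omega_{d-1}/(d\omega_d)$. Equation (1) now gives $\int\varphi q$. ■

Three standard facts will be used. First, let $F(x,y)$ be continuously differentiable with $\nabla_yF\ne0$, where $x\in\Re^d$. Write $\delta(F)\,dy$ for surface measure on $\{y:F(x,y)=0\}$ divided by $|\nabla_yF|$. Applying the coarea formula (Federer, 1969, 3.2.22) to the two projections of $\{F=0\}$ gives, for $g\ge0$, the Kac–Rice identity
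$$\int\!\!\int_{\{x:F(x,y)=0\}}g\,d\mathcal H^{d-1}(x)\,dy=\iint g\,|\nabla_xF|\,\delta(F)\,dy\,dx,\tag{2}$$
where $\mathcal H^{d-1}$ is area.

Second, for $x\in\Omega$ and $r\le\sqrt d$, the ball of radius $r$ about $x$ has probability $\mu_r\ge cr^d$. Chernoff's bound gives
$$P(\text{this ball contains at most $k$ of $N-2$ instances})\le\min(1,\exp(k-cNr^d)).\tag{3}$$

Third, suppose that $r$ is small and this ball meets $\partial C$. Then $x=z-rt\nu(z)$, where $z$ is the nearest point of $\partial C$, $\nu(z)$ is the inward unit normal, and $|t|\le1$. For fixed $r$ we have $dx=(1+O(r))\,r\,dt\,dz$. For $|y|\le1$, the label of $x+ry$ is $\operatorname{sign}(y\cdot\nu(z)-t)$ unless $|y\cdot\nu(z)-t|=O(r)$.

Fix a continuously differentiable vector field $\xi$, compactly supported in $\Omega$, with $\xi(x)=\nu(z)$ near $\partial C$. Then $-\int_C\operatorname{div}\xi=L$.

**Definition 2.2** *Draw $N-2$ instances, and add one positive and one negative instance, both at distance $r$ from $x$. Let $D(x,r)$ be the indicator of a positive prediction at $x$ when the added positive instance is ranked ahead of the added negative one, minus the same indicator for the opposite order. Set*
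$$A(x,r)=\iint|u-v|\,f(x+ru)f(x+rv)\,du\,dv,$$
*where the integral is over $x+ru\in C$ and $x+rv\notin C$. Define $J(x,r)$ in the same way, with $(u-v)\cdot\xi(x)$ in place of $|u-v|$.*

**Lemma 2.2** *For every rank rule of order $k<N$,*
$$E\,L'=N(N-1)\int_\Omega\int_0^{\sqrt d}r^{2d-2}\,E|D|\;A\,dr\,dx,\tag{4}$$
$$-E\int_{C'}\operatorname{div}\xi=N(N-1)\int_\Omega\int_0^{\sqrt d}r^{2d-2}\,E[D]\;J\,dr\,dx.\tag{5}$$

**Proof 2.2** The prediction is constant on the cells cut out by the bisectors of pairs of instances. Almost surely these hyperplanes are distinct, so at almost every point of one of them only one pair is tied. Exchanging two equal labels has no effect.

On the bisector of a positive instance $a$ and a negative instance $b$, the interface is therefore the set where $D\ne0$, with $D$ computed from the other $N-2$ instances. The normal pointing into $C'$ is $D\,(a-b)/|a-b|$.

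Apply (2) with $y=(a,b)$ and $F=|x-b|-|x-a|$. Writing $a=x+ru$ and $b=x+rv$, we have $\nabla_xF=u-v$ and $\delta(F)\,da\,db=r^{2d-2}dr\,du\,dv$. Summing over ordered pairs gives (4). By the divergence theorem, the left side of (5) is the expected flux of $\xi$ into $C'$, and the same calculation gives (5). ■

The next lemma shows that the ratio of the geometric factors in (4) and (5) is asymptotically $\varphi$.

**Lemma 2.3** *As $r\to0$, $A(x,r)/J(x,r)-\varphi(t)\to0$ uniformly over all $x$ with $A(x,r)>0$.*

**Proof 2.3** The ratio is $E|U-V|/E[(U-V)\cdot\nu(z)]$, where $U$ and $V$ are independent, with densities proportional to $f(x+r\,\cdot)$ on the positive and negative directions. Take any sequence with $r\to0$, and pass to a subsequence on which $t$ and $z$ converge.

If the limit of $t$ lies in $(-1,1)$, the third fact above and the continuity of $f$ show that $U$ and $V$ converge in law to the variables of Definition 2.1, up to a rotation. If the limit is $\pm1$, one set of directions shrinks to a pole and the other fills the sphere, so the same is true. The limiting denominator is positive, and the claim follows. ■

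The boundary of a weighted vote has curved pieces as well as flat ones. Both are described by the following model of a ball cut by a flat target boundary.

**Definition 2.3** *Let $Y_1,\dots,Y_k$ be independent and uniform in the unit ball, with heights $H_i$ and weights $W_i=|Y_i|^{-p}\ge1$. Set*
$$Z(t)=\sum_{j\le k}\operatorname{sign}(H_j-t)W_j,\qquad S_i=\sum_{j\ne i}\operatorname{sign}(H_j-H_i)W_j,$$
*and let $S(t)$ be $Z(t)$ without its $k$th term, so that $S_k=S(H_k)$.*

*For $p>0$ and $y_1,\dots,y_k$ in the unit ball, put $\varepsilon_i=\operatorname{sign}(y_i\cdot e-t)$, $u_i=y_i/|y_i|$, $a_i=p|y_i|^{-p-1}$, and $G=\sum_i\varepsilon_ia_iu_i$. Set*
$$d\Lambda_t=\omega_d^{-k}\,\delta\Big(\sum_i\varepsilon_i|y_i|^{-p}\Big)dy,\qquad\Delta_k=\int_{-1}^1\!\int(|G|-G\cdot e)\,d\Lambda_t\,dt.$$
*For $p=0$, set $\Delta_k=0$.*

Here $G$ is the gradient of the vote at the center of the ball. The intervals $(S_i-W_i,S_i+W_i)$ are the jumps of the nonincreasing step function $Z$. They are thus disjoint, and almost surely exactly one contains 0. By symmetry,
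$$kP(|S_k|<W_k)=1.\tag{6}$$

For $p>0$, let $\rho=|S(t)|^{-1/p}$. Let $\Gamma$ be the set of unit vectors $u$ with $\operatorname{sign}(\rho u\cdot e-t)=-\operatorname{sign}S(t)$. The $k$th point cancels the other votes exactly when it lies in $\rho\Gamma$. Integrating over $|y_k|$ therefore gives
$$\int a_k\,g\,d\Lambda_t=\frac1{\omega_d}E\Big[\mathbf 1_{\{|S(t)|>1\}}\,\rho^{d-1}\int_\Gamma g(Y_1,\dots,Y_{k-1},\rho u)\,du\Big].\tag{7}$$
In particular, $\Lambda_t$ is finite and each $a_i$ is integrable.

**Lemma 2.4** *For the $p$-vote with fixed $k$, $E\,L'\to\kappa(k,p)L$ as $N\to\infty$, where*
$$\kappa(k,p)=1+kE\big[\varphi(H_k)-1;\ |S_k|<1\big]+\Delta_k.\tag{8}$$

**Proof 2.4** The interface consists of flat faces, where the vote jumps across zero, and curved pieces, where it passes continuously through zero. By (2), degenerate points have zero area almost surely. These are the zeros of the vote at which its gradient vanishes, and the points of faces at which a one-sided limit of the vote is zero.

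A flat face occurs when opposite labels tie for rank $k$ at distance $r$, and the $k-1$ nearer instances satisfy $|\sum\varepsilon_i(r/r_i)^p|<1$. Let $\theta(x,r)$ be the probability of this inequality for $k-1$ instances drawn from $\mu$ conditioned on the ball. As in Proof 2.2, the expected flat area is
$$N(N-1)\binom{N-2}{k-1}\iint r^{2d-2}\mu_r^{k-1}(1-\mu_r)^{N-k-1}\,\theta\,A\,dr\,dx.$$
Radii above any fixed $r_0>0$ contribute $o(1)$. For smaller radii use the coordinates $z$, $t$, and $s=Nf(z)\omega_dr^d$. With these fixed, $N\mu_r\to s$, $A\to f(z)^2A_0(t)$, and $\theta\to P(|S(t)|<1)$. The transformed integrand is $O(s^k\exp(-cs))$. By dominated convergence and (1), the limit is
$$L\,k\int_{-1}^1\varphi(t)q(t)P(|S(t)|<1)\,dt=L\,kE[\varphi(H_k);\ |S_k|<1].\tag{9}$$
If $p=0$, there are no curved pieces, and (6) completes the proof.

For $p>0$, apply (2) to the vote of the $k$ nearest instances, separately for each vector of labels. Let $r$ be the distance to the next instance, and write the $k$ nearest as $x+ry_i$. The expected curved area is
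$$\frac{N!}{k!(N-k-1)!}\iint(1-\mu_r)^{N-k-1}r^{d(k+1)-2}\Big(\int f(x+ru)\,du\Big)M(x,r)\,dr\,dx,$$
where
$$M=\int_{|y_i|<1}|G|\,\delta\Big(\sum_i\varepsilon_i|y_i|^{-p}\Big)\prod_if(x+ry_i)\,dy$$
is computed with the true labels. Only balls meeting $\partial C$ contribute.

For each fixed vector of labels, the measure $|G|\,\delta(\cdot)\,dy$ is finite, because $|G|\le\sum a_i$ and $a_i\delta(\cdot)$ integrates to at most 1 over $|y_i|$. Moreover, the true labels converge to $\operatorname{sign}(y_i\cdot\nu(z)-t)$ almost everywhere for this measure. The same substitution and domination therefore give the limit $L\iint|G|\,d\Lambda_t\,dt$.

It remains to compute $\iint G\cdot e\,d\Lambda_t\,dt$. In (7) take $g=\varepsilon_ku_k\cdot e$, whose integral over $\Gamma$ is $\omega_dq(t/\rho)$. For fixed $\rho<1$, we have $\rho^{d-1}q(t/\rho)\,dt=P(H_k\in dt,\ |Y_k|<\rho)$. Hence, by symmetry and (6),
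$$\iint G\cdot e\,d\Lambda_t\,dt=kP(1<|S_k|<W_k)=1-kP(|S_k|<1).$$
Adding the flat and curved areas gives (8). ■

## 3 Convergence Theorems

Section 3.1 shows that no rank rule with $k=o(N)$ reproduces the size of the target's boundary, and that the majority vote with large $k$ is as bad as any monotone rule. Section 3.2 finds the one power of distance that removes the excess.

### 3.1 Convergence Theorems: Voting by Rank

The first theorem allows both $k$ and the rule to change with $N$.

**Theorem 3.1** *For every sequence of rank rules of orders $k=o(N)$,*
$$\liminf_{N\to\infty}E\,L'\ge\varphi(1)L>L.$$
*If the rules are monotone, then also $\limsup E\,L'\le\varphi(0)L$. In particular, every such sequence of monotone rules in the plane satisfies*
$$E\,L'\to\frac4\pi L.$$
*For a fixed rank rule in any dimension, $\operatorname{Var}L'\to0$.*

**Proof 3.1** By (3), the $k$ nearest neighbors of any $x\notin\partial C$ all share its label with probability tending to 1. Hence the left side of (5) tends to $L$.

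Fix $\eta\in(0,1)$. By Lemma 2.3 there is an $r_0$ such that, for $r\le r_0$,
$$0\le(\varphi(1)-\eta)J\le A\le(\varphi(0)+\eta)J.$$
Since $D=0$ whenever $k$ instances are nearer than $r$, (3) shows that radii above $r_0$ contribute $o(1)$ to (4) and (5). Also $E|D|\ge E[D]$, with equality for monotone rules. Comparing (4) with (5) and letting $\eta\to0$ proves both bounds. The planar statement follows from Lemma 2.1.

For the variance, redraw one instance, and let $b=(K\ln N/N)^{1/d}$ with $K$ a large constant. By Chernoff bounds on a grid, the following holds with probability $1-O(N^{-6})$. Both samples have at least $k$ instances in every ball of radius $b$ centered in $\Omega$, and $O(\ln N)$ instances in every ball of radius $2b$.

On this event, both interfaces lie within $b$ of $\partial C$. They differ only within $b$ of the old and new positions, where they are contained in $O(\ln^2N)$ hyperplanes. Thus $L'$ changes by $O(b^{d-1}\ln^2N)$. It changes only if one of the two positions is within $2b$ of $\partial C$, which has probability $O(b)$. In all cases $L'=O(N^2)$.

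The Efron–Stein inequality bounds the variance by $N/2$ times the mean squared change. This is $O(Nb^{2d-1}\ln^4N+N^{-1})=o(1)$. ■

In higher dimensions the rule matters. The next theorem shows how, and proves that both bounds above are best possible.

**Theorem 3.2** *For odd $k$, $\kappa(k,0)=E\,\varphi(T_k)$, where $T_k$ is the median of $k$ independent variables with density $q$. If $d\ge3$, then*
$$\frac{2\omega_{d-1}}{\omega_d}=\kappa(1,0)<\kappa(3,0)<\kappa(5,0)<\cdots\longrightarrow\varphi(0).$$
*The majority vote satisfies $E\,L'\to\varphi(0)L$ whenever $k\to\infty$ and $k=o(N)$. For the rule that predicts $+1$ only when all $k$ neighbors are positive, $\lim_k\lim_NE\,L'=\varphi(1)L$.*

**Proof 3.2** When $p=0$, the event $|S_k|<1$ says that $H_k$ is the median height. So (9) gives the formula, and Lemma 2.1 gives $\kappa(1,0)$.

Let $\Phi$ be the distribution function of $q$. The density of $T_{k+2}$ is proportional to that of $T_k$ times $\Phi(1-\Phi)$. For $d\ge3$, both $\Phi(1-\Phi)$ and $\varphi$ are strictly decreasing in $|t|$. They therefore have positive covariance under the law of $T_k$, which gives $\kappa(k+2,0)>\kappa(k,0)$. The limit is $\varphi(0)$ because $T_k\to0$ in probability.

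Now let $k\to\infty$ with $k=o(N)$. Then $D\ne0$ requires the ball to contain exactly $k-1$ instances, half of them positive. If $|t|>\eta$ and $r$ is small enough, the positive fraction of the ball's probability is bounded away from $\frac12$. An even split then has conditional probability $O(\exp(-c'k))$, where $c'>0$ depends on $\eta$. By (3), these values of $t$ contribute at most a constant times
$$\exp(-c'k)\int_0^\infty N^2r^{2d-1}\min(1,\exp(k-cNr^d))\,dr=O(k^2\exp(-c'k))$$
to (4) and (5). For $|t|\le\eta$, the ratio $A/J$ is arbitrarily close to $\varphi(0)$ when $\eta$ and $r$ are small. The comparison in Proof 3.1 gives $E\,L'\to\varphi(0)L$.

For the last rule, the derivation of (9) applies with $|S(t)|<1$ replaced by the event that all $k-1$ heights exceed $t$. The factor is $E\,\varphi(\min_iH_i)$, which tends to $\varphi(-1)=\varphi(1)$. ■

These theorems have three consequences for IB1. First, its majority vote is not a proper learner for concepts with boundary smaller than a given $L_0$. If $L<L_0<\kappa(k,0)L$, the target belongs to this class, but the output lies outside it with probability tending to 1. Second, more neighbors do not help. The factor stays at $4/\pi$ in the plane and rises from $3/2$ to about $1.535$ in three dimensions. Third, the majority vote's factor is at least $2\omega_{d-1}/\omega_d\sim\sqrt{2d/\pi}$, whereas requiring unanimity among enough neighbors keeps the factor below $\sqrt2$ in every dimension.

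### 3.2 Convergence Theorems: Voting by Similarity

Each face drawn by a rank rule takes its orientation from just two instances, however large $k$ is. A curved piece drawn by a $p$-vote takes its orientation from all $k$, so their sideways contributions can cancel. If $p$ is too small, flat faces persist. If $p$ is too large, the nearest few instances dominate. The next theorem shows that exactly one exponent avoids both effects.

**Theorem 3.3** *If $0\le p\le d-1$, then*
$$\lim_{k\to\infty}\kappa(k,p)=1+\Big(1-\frac p{d-1}\Big)\big(\varphi(0)-1\big).$$
*If $p>d-1$, then $\liminf_k\kappa(k,p)>1$. Thus $\kappa(k,p)\to1$ if and only if $p=d-1$.*

**Proof 3.3** The case $p=0$ is covered by Theorem 3.2, so let $p>0$. Because the intervals $(S_i-W_i,S_i+W_i)$ are disjoint and $W_i\ge1$,
$$\text{an interval of length $w$ contains at most $1+w/2$ of the $S_i$.}\tag{10}$$
By symmetry, the expected number in an interval $I$ is $kP(S_k\in I)$.

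We also write $Y_k=(\sqrt{1-H_k^2}\,\zeta,\ H_k)$. Here $\zeta$ is uniform in the unit ball of $\Re^{d-1}$ and independent of $(H_k,S_k)$, and
$$|\zeta|\le|Y_k|\le|\zeta|+|H_k|.\tag{11}$$

*Step 1: the flat faces when $p\le d-1$.* Since $EW_1<\infty$, the law of large numbers gives $Z(\eta)\to-\infty$ and $Z(-\eta)\to+\infty$ for each fixed $\eta>0$. If $H_i>\eta$ then $S_i<Z(\eta)$, and if $H_i<-\eta$ then $S_i>Z(-\eta)$. With (10), this gives
$$kP(|S_k|\le w,\ |H_k|>\eta)\to0\quad\text{for fixed }w,\eta>0.\tag{12}$$

We next use a translation argument familiar from renewal theory. By (10), every subsequence of the measures $kP(S_k\in\cdot)$ has a vaguely convergent subsequence. By (12), its limit is unchanged if we count only indices with $H_i\le\frac12$.

Condition on which points have height above $\frac12$, and on the positions of all the others. Each counted $S_i$ is then a constant plus the same random variable, the total weight of the points above $\frac12$. This is a sum of independent, identically distributed, bounded variables with a density, and the number of terms tends to infinity in probability.

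Such sums, when standardized, converge to the normal law in total variation (Prokhorov, 1952). A fixed translation therefore changes the law of the sum by $o(1)$ in total variation. Since the counts are bounded by (10), the limit measure is translation invariant. It is thus $\lambda$ times Lebesgue measure for some $\lambda\ge0$.

Along this subsequence, (11) and (12) give
$$kP(|S_k|<W_k\mid\zeta)\to2\lambda|\zeta|^{-p}.$$
The left side is at most $1+|\zeta|^{-p}$ by (10), and has mean 1 by (6). If $p<d-1$, dominated convergence gives $1=2\lambda(d-1)/(d-1-p)$. If $p=d-1$, then $E|\zeta|^{-p}=\infty$, and Fatou's lemma gives $\lambda=0$.

In both cases $kP(|S_k|<1)\to1-p/(d-1)$ along the full sequence. By (8) and (12), the first assertion will follow once we show that $\Delta_k\to0$.

*Step 2: a bound on $\Delta_k$ when $p\le d-1$.* Under $\Lambda_t$, condition on the radii $|y_i|$ and the signs $\varepsilon_i$. The directions $u_i$ are then independent and uniform on caps, and each $\varepsilon_iu_i$ has as its mean a nonnegative multiple of $e$. The conditional mean of $|G|-G\cdot e$ is therefore at most the conditional root mean square deviation of $G$. This is at most
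$$\|a\|_2=\sum_ia_i\cdot\frac{a_i}{\|a\|_2}.$$

Put $Q=(\sum_{j<k}|Y_j|^{-2p-2})^{1/2}$. For $t>0$, the set $\Gamma$ is empty unless $t<\rho$ or $S(t)>0$. Let $\mathcal E(t)$ be the event that $|S(t)|>1$ and one of these two alternatives holds. By (7) and symmetry in $t$,
$$\Delta_k\le2dk\int_0^1E\big[\rho^{d-1}\min(1,\rho^{-p-1}/Q);\ \mathcal E(t)\big]\,dt.$$

For $t\ge\frac12$, $\mathcal E(t)$ implies $S(\frac12)\ge-2^p$. The terms of $S(\frac12)$ are bounded above and have negative mean, so this event has exponentially small probability. For $t\le\frac12$, $q(t)$ is bounded below. It thus suffices to show that
$$kE\big[|S_k|^{-(d-1)/p}\min(1,|S_k|^{(p+1)/p}/Q);\ H_k>0,\ \mathcal E(H_k)\big]\to0.\tag{13}$$

*Step 3: the case $p<d-1$.* Since $Q\ge\sqrt{k-1}$, (10) bounds the left side of (13) by a constant times
$$\sum_{n\ge1}n^{-(d-1)/p}\min\Big(1,\frac{(n+1)^{(p+1)/p}}{\sqrt{k-1}}\Big).$$
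This tends to 0 by dominated convergence.

*Step 4: the case $p=d-1$.* Put $\ell=\ln k$ and $m=k^{p/d}$. The integrand in (13) is now $|S_k|^{-1}\min(1,|S_k|^{d/p}/Q)$.

The variables $|Y_j|^d$ are uniform on $(0,1)$, and $Q\ge\max_{j<k}|Y_j|^{-d}$. Hence $P(Q<k/\ell^2)=o(1/k)$, and that event may be ignored.

Also $P(W_1>w)=w^{-d/p}$ for $w\ge1$, where $1<d/p\le2$. This gives $kE[W_1;W_1>m]=O(m)$ and $kE[W_1^2;W_1\le m]=O(m^2\ell)$. The signs in $Z(0)$ are fair and independent of the weights, so
$$E|Z(0)|=O(m\sqrt\ell).\tag{14}$$
We divide (13) into three ranges.

(a) Suppose $|S_k|\le m/\ell^3$. By (10), the contribution is at most a constant times
$$\frac{\ell^2}k\sum_{1\le n\le m/\ell^3}(n+1)^{d/p-1}=O(1/\ell).$$

(b) Suppose $|S_k|>m\ell$. The alternative $0<H_k<\rho$ forces $H_k<(m\ell)^{-1/p}$, and contributes $O(k(m\ell)^{-1-1/p})=O(1/\ell)$. For the other alternative, every $i$ with $H_i>0$ and $S_i>0$ has $S_i\in(0,Z(0))$. By (10) and (14), it contributes at most $(1+E|Z(0)|)/(m\ell)=O(\ell^{-1/2})$.

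(c) The remaining values are covered by $O(\ln\ell)$ ranges $w<|S_k|\le2w$ with $m/\ell^3\le w\le m\ell$. We show that
$$kP(|S_k|\le2w,\ H_k>0)=O(w/\ell),\tag{15}$$
so that together these ranges contribute $O(\ln\ell/\ell)$.

Let $\eta=k^{-1/(2d)}$. Disjointness of the intervals about the $S_i$ gives
$$\sum_i\min(W_i,w)\,\mathbf 1_{\{|S_i|\le2w\}}\le3w.$$
For large $k$ we have $\eta^{-p}=\sqrt m\le w$. When $|H_k|\le\eta$, (11) then gives
$$E[\min(W_k,w)\mid H_k,S_k]\ge E[(2|\zeta|)^{-p};\ |\zeta|\ge\eta]\ge c\ell.$$
These two inequalities bound the part of (15) with $H_k\le\eta$.

An index with $H_i>\eta$ and $|S_i|\le2w$ can exist only if $Z(\eta)\ge-2m\ell$. Now $Z(\eta)\le Z(0)-2n_\eta$, where the number $n_\eta$ of heights in $(0,\eta)$ is binomial with mean at least $ck\eta=cmk^{1/(2d)}$. By Chebyshev's inequality for $n_\eta$ and Markov's inequality with (14), this event has probability $O(\sqrt\ell\,k^{-1/(2d)})=O(1/\ell)$. There are at most $1+2w$ such indices, so (15) follows.

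This proves (13), and with it the first assertion.

*Step 5: the case $p>d-1$.* Let $\perp$ denote the component orthogonal to $e$. Then
$$|G|-G\cdot e\ge\frac{|G^\perp|^2}{2\sum_ia_i}.$$
Given the radii and signs, the $u_i^\perp$ are independent and centered, so the cross terms in $|G^\perp|^2$ have mean zero. Also $\int_\Gamma|u^\perp|^2du\ge c$ when $2|t|\le\rho$. By (7),
$$\Delta_k\ge ck\int_0^1E\Big[\frac{\rho^{d-1}\,\rho^{-p-1}}{\rho^{-p-1}+\sum_{j<k}|Y_j|^{-p-1}};\ 2t\le\rho<1\Big]dt.\tag{16}$$

Put $\tau=k^{-1/d}$. For any $b>d$, both $\tau^b\sum_{j<k}|Y_j|^{-b}$ and its reciprocal are bounded in probability. Indeed, the same is true of $\min_{j<k}|Y_j|/\tau$, and for fixed $s>0$ the terms with $|Y_j|\ge s\tau$ have expected sum $O(\tau^{-b})$. We use this with $b=p+1$ and $b=2p$, both of which exceed $d$.

Given the weights, $S(0)$ is a sum with independent fair signs. By the Paley–Zygmund inequality, its absolute value is at least half its standard deviation with probability at least $3/16$. By Chebyshev's inequality, it exceeds ten standard deviations with probability at most $1/100$. Hence there is a constant $K\ge1$ such that, for large $k$, with probability at least $1/10$,
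$$K^{-1}\le\tau^p|S(0)|\le K\qquad\text{and}\qquad\tau^{p+1}\sum_{j<k}|Y_j|^{-p-1}\le K.$$

For $0\le t\le\eta\tau$, the difference $|S(t)-S(0)|$ is at most twice the total weight in the slab of heights $(0,\eta\tau)$. The probability that this slab contains a point with $|Y_j^\perp|<\tau$ is $O(\eta)$. Since $p>d-1$, its other points have expected total weight $O(k\eta\tau\cdot\tau^{d-1-p})=O(\eta\tau^{-p})$.

Fix $\eta$ small enough. Then, with probability at least $1/20$, the displayed bounds hold together with $(2K)^{-1}\le\tau^p|S(t)|\le2K$ for all $t\in[0,\eta\tau]$. On this event $\rho$ lies between two constant multiples of $\tau$, and $2t\le\rho<1$ for large $k$. So (16) gives $\Delta_k\ge ck\cdot\eta\tau\cdot\tau^{d-1}=c\eta$. Since $\varphi>1$, (8) gives $\kappa(k,p)\ge1+c\eta$. ■

Thus IB1's inverse-distance vote has the right exponent for two predictor attributes, and for no larger number. With three attributes its limiting factor is about $1.267$, while inverse-square weights give 1.

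## 4 Conclusion

This paper determined the size of the boundary that IB1 draws around a smooth, noise-free concept. Every monotone rank rule with $k=o(N)$ lengthens a planar boundary by the same factor $4/\pi$. In higher dimensions, enlarging a majority vote enlarges the boundary. Among power weights, only the exponent $d-1$ recovers the true size in the limit.

Theorem 3.3 lets $N$ grow before $k$, and it does not identify the limiting factor for $p>d-1$. Joint limits for weighted votes, noisy labels, and the total variation of IB1's numeric predictions remain to be analyzed.
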